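# How long SDE approximations of GANs training remain valid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic differential equations (SDEs) are known to approximate GANs training on bounded time intervals, yet they are used to predict its long-run behavior. This paper determines how long the approximation lasts when nothing is assumed about convexity or stability. Let $\eta$ be the learning rate, $B\le 1/(\eta\sqrt{\log(1/\eta)})$ the batch size, and $\beta=2B/\eta$. For every smooth game whose minibatch noise satisfies a controllability condition, the training and its second-order SDE can be coupled so that their paths stay close up to any time $o(\beta\log\beta)$. A game with two parameters shows that no model built from the mean and covariance of the gradients lasts beyond order $\beta\log\beta$. The horizon contains the whole diffusive time scale $\beta$. As a consequence, the invariant measure of the SDE gives the long-run law of training in conservative games and in confined convex-concave games.

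## 1 Introduction

Generative adversarial networks (GANs) [12] are trained by letting a generator and a discriminator take stochastic gradient steps against each other. No loss has to decrease along this process, and the iterates may cycle indefinitely [13].

Cao and Guo [6] derived SDEs for GANs training with alternating and with simultaneous updates. They proved weak error bounds on a fixed time interval $[0,T]$, and proposed to read the long-run behavior of training from the invariant measures of the SDEs.

The first step does not justify the second. The error constants grow exponentially in $T$, so the bounds are informative only up to $T\asymp\log(1/\eta)$. The noise has variance of order $1/\beta$ per unit time, so it needs a time of order $\beta$ to move the parameters across a family of cycles or along a set of equilibria. The question is whether the SDE is still valid by then.

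**Our work.** We show that it is, with exactly one logarithmic factor to spare.

- a) The training and its second-order SDE stay close up to time $o(\beta\log\beta)$ (Theorem 3.1). For fixed $B$, this raises the number of iterations covered from order $\eta^{-1}\log(1/\eta)$ to $o(\eta^{-2}\log(1/\eta))$. The flow may be chaotic, the data set is finite, and no noise is injected.
- b) The order $\beta\log\beta$ is sharp. Two data sets with the same loss and gradient covariance can produce opposite outcomes at that time (Theorem 3.2).
- c) The noise may be degenerate. This matters for GANs, since the generator has no gradient noise when the discriminator is constant.
- d) If the SDE mixes within the horizon, the approximation holds for all times and for stationary laws (Theorem 4.1). We verify this for conservative and for confined convex-concave games with elliptic noise (Theorem 4.2). The first-order SDE can have the wrong invariant measure in the conservative class.

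**Related works.** Finite-time SDE approximations are given in [17, 10] for minimization and in [6, 7] for games. The uniform-in-time results [9, 16, 5] assume strong convexity, at least locally. For general objectives, Li and Wang [16] obtain the horizon $O(\log(1/\eta))$. Recent long-time results rely on contraction or a Lyapunov function [22, 23, 24]. The scale of $\eta^{-2}$ iterations is treated in [18] near an attracting manifold of minimizers. Exponentially long times are governed by large deviations of the actual noise [2].

The closest work in method is by Konakov, Mammen and Woerner [15]. They consider a scalar chain with smooth innovation densities and a diffusion limit with noise of order one. They show that $n$ observations, spaced $k$ steps apart, are close in total variation to those of the diffusion if $n/k\to0$, and that skewness makes this condition sharp. The analogue here would be $T=o(\beta)$, which just misses the diffusive scale. Changes of measure also give long-time bounds when Gaussian noise is injected [21]. Our main new step is Lemma 3.4: comparing the endpoints of a time block of length $c\log\beta$ costs no more than comparing those of a block of length one.

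**Notations.**

- $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|_q$ is the $L^q$ norm of a random variable, and $W_q$ is the Wasserstein distance.
- $\mathcal N(m,\Gamma)$ is a Gaussian law, and $Z,Z_1,Z_2,\dots$ are standard Gaussian vectors.
- For Markov kernels, $PQ$ means a step of $P$ followed by a step of $Q$. Optimal couplings are chosen measurably in their parameters.
- Positive constants $C,c$ may change from line to line. In Section 3 they do not depend on $\eta$, $B$, $T$ or the initial point.

## 2 GANs training

Write $x=(\theta,\omega)\in\mathbb R^d$ for the parameters of the generator and the discriminator. Let $i$ range over the finite set $\mathbb I$ of pairs of a latent sample and a real sample. The objective is $\min_\theta\max_\omega\Phi$, where $\Phi$ is the average of the sample losses $\Phi^i$.

Let $g^i_\theta=\nabla_\theta\Phi^i$ and $g^i_\omega=\nabla_\omega\Phi^i$, with averages $g_\theta,g_\omega$ and covariances $\Sigma_\theta,\Sigma_\omega$. A superscript $\mathcal B$ denotes the average over $B$ independent uniform indices. With fresh independent minibatches $\mathcal B,\bar{\mathcal B}$ at each iteration, the two schemes are

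$$\omega_{t+1}=\omega_t+\eta g^{\mathcal B}_\omega(\theta_t,\omega_t),\qquad \theta_{t+1}=\theta_t-\eta g^{\bar{\mathcal B}}_\theta(\theta_t,\omega_{t+1}),\tag{ALT}$$

$$\omega_{t+1}=\omega_t+\eta g^{\mathcal B}_\omega(\theta_t,\omega_t),\qquad \theta_{t+1}=\theta_t-\eta g^{\mathcal B}_\theta(\theta_t,\omega_t).\tag{SML}$$

Our upper bounds never use that $g^i_\theta$ and $g^i_\omega$ are gradients of one function. They therefore also cover non-saturating losses and gradient penalties.

Put $b_0=(-g_\theta,g_\omega)$. Both schemes have the form

$$x_{t+1}=x_t+\eta b_0(x_t)+\eta\zeta_t(x_t)+\eta^2e_t(x_t),\tag{2.1}$$

where $\zeta_t(x)$ is the error of the minibatch estimate of $b_0(x)$. It is centered, with covariance $\Sigma(x)/B$.

For (ALT), $\Sigma=\operatorname{diag}(\Sigma_\theta,\Sigma_\omega)$ and $\mathbb Ee_t=\bar e+O(\eta)$, where $\bar e=(-(\nabla_\omega g_\theta)g_\omega,0)$. For (SML), $e_t=\bar e=0$ and $\Sigma$ is the full covariance of $(-g^i_\theta,g^i_\omega)$. It has off-diagonal blocks in general, since the players share a minibatch.

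## 3 Approximation and error bound analysis over long horizons

### 3.1 Approximation

Set $\varepsilon=\eta/B=2/\beta$. For $p\in\{1,2\}$, the SDE of order $p$ is

$$dX_s=b(X_s)\,ds+\sqrt\varepsilon\,\Sigma(X_s)^{1/2}dW_s,\qquad X_0=x_0,\tag{SDE}$$

where $b=b_0$ if $p=1$, and

$$b=b_0+\eta b_1,\qquad b_1=\bar e-\tfrac12(\nabla b_0)b_0,$$

if $p=2$. For (ALT) with $p=2$ this is the equation ALT-SDE of [6]. For (SML), the two drifts are those of SML-SDE and of Remark 3.1 in [6].

Let $\varphi_s$ be the flow of $b_0$, and put $J_s=(\nabla\varphi_{1-s})(\varphi_s(x))$. The noise accumulated in one unit of time has, to leading order, covariance $\varepsilon\Gamma(x)$, where

$$\Gamma(x)=\int_0^1J_s\,\Sigma(\varphi_s(x))\,J_s^T\,ds$$

is the controllability Gramian.

### 3.2 Error bound and its sharpness

Define

$$T_p=\Big(\frac1{\beta\log\beta}+\eta^{2p}\beta\Big)^{-1}.$$

**Theorem 3.1.** *Suppose that*

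- *3.1.a: all $g^i_\theta$, $g^i_\omega$ and their derivatives up to order five are bounded by $K_0$;*
- *3.1.b: $\Gamma(x)\succeq\lambda I$ for all $x$, for some $\lambda>0$.*

*There are $C,\eta_0>0$, depending only on $d,K_0,\lambda$, with the following property. For either scheme, $p\in\{1,2\}$, $\eta\le\eta_0$, $B\ge1$, $x_0\in\mathbb R^d$ and $T>0$, the training and (SDE) can be coupled so that*

$$\mathbb P\Big(\max_{t\le T/\eta}|x_t-X_{t\eta}|>\eta^{1/3}\Big)\le C\sqrt{\frac{T+\log\beta}{T_p}}.\tag{3.1}$$

We always have $T_1\asymp1/(\eta B)$. If $B\le1/(\eta\sqrt{\log(1/\eta)})$, then $T_2\asymp\beta\log\beta$. In that range, for any fixed $A$, the second-order coupling lasts until time $A\beta$ with probability $1-O((\log\beta)^{-1/2})$.

Uniform ellipticity of $\Sigma$ implies 3.1.b. Section 4.2 gives a weaker criterion and shows that both assumptions are needed only in the region visited by the SDE.

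**Theorem 3.2.** *There are a minimax problem with scalar $\theta$ and $\omega$, and a constant $A$, with the following properties. The loss $\Phi$ is smooth and periodic, $\Sigma$ is constant and positive definite, and 3.1.a holds. For all small $\eta$ and all $B$, either scheme started at the origin satisfies*

$$\mathbb E\tanh(\omega_t)\ge\tfrac12\qquad\text{at }t=\lfloor A\beta\log\beta/\eta\rfloor.$$

*The corresponding expectation for (SDE) is zero at all times. A second data set with the same $\Phi$ and $\Sigma$ gives $\mathbb E\tanh(\omega_t)\le-\frac12$.*

Thus no process determined by $\Phi,\Sigma,\eta,B$ has a longer horizon in general, even for one smooth test function at a single time.

### 3.3 Proof of Theorem 3.1

We compare both processes with Gaussian Markov chains. Throughout,

$$\kappa=\sqrt\varepsilon+\eta,\qquad n=\lceil1/\eta\rceil.$$

#### 3.3.1 Preliminary analysis

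**Distances between laws.** For probability densities put $H_q(\mu,\nu)=\|\mu^{1/q}-\nu^{1/q}\|_{L^q}$, where $q=1,2,4$. Each $H_q$ is a metric. Since $r\mapsto|r^{1/q}-1|^q$ is convex, $H_q^q$ is jointly convex and does not increase when a Markov kernel is applied to both laws.

If the eigenvalues of $\Gamma_1,\Gamma_2$ lie in a fixed compact subset of $(0,\infty)$, then

$$H_q\big(\mathcal N(m_1,\Gamma_1),\mathcal N(m_2,\Gamma_2)\big)\le C\big(|m_1-m_2|+|\Gamma_1-\Gamma_2|\big).\tag{3.2}$$

This follows by differentiating the $q$-th root of the density along the segment between the parameters.

The next lemma is a form of the classical Hellinger process bound [14].

**Lemma 3.1.** *Let $(Y_k)_{k\le K}$ be adapted to $(\mathcal F_k)$, with $Y_0$ fixed. Let $\mu_k$ be the law of $Y_k$ given $\mathcal F_{k-1}$, and let $R$ be a Markov kernel. Assume $\mu_k$ and $R(y,\cdot)$ have positive densities. Then the law of $(Y_k)$ is within total variation distance $5\sqrt h$ of the law of the $R$-chain started at $Y_0$, where*

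$$h=\mathbb E\sum_{k=1}^Kh_k,\qquad h_k=H_2^2\big(\mu_k,R(Y_{k-1},\cdot)\big).$$

*Proof.* Let $\ell_k^2$ be the density of $R(Y_{k-1},\cdot)$ with respect to $\mu_k$, evaluated at $Y_k$. Let $\Lambda_k=\ell_1\cdots\ell_k$. Under $\Lambda_K^2\,d\mathbb P$ the sequence is an $R$-chain, so the distance is at most $\mathbb E(1-\Lambda_K^2)_+$.

Let $\tau$ be the first $k$ with $|\Lambda_k-1|>1/2$, or $K$ if there is none. Then $(1-\Lambda_K^2)_+\le2|\Lambda_\tau-1|$. Given $\mathcal F_{k-1}$, the variable $\ell_k-1$ has mean $-h_k/2$ and second moment $h_k$. Splitting $\Lambda_\tau-1$ into its martingale and drift parts gives $\mathbb E|\Lambda_\tau-1|\le\frac32\sqrt h+\frac34h$. This proves the claim for $h\le1$, and otherwise it is trivial. ∎

**Gaussian approximation.** We need a Wasserstein central limit theorem. The argument follows Bonis [4].

**Lemma 3.2.** *Let $Y_1,\dots,Y_m$ be independent centered vectors with $|Y_j|\le a\le1$ and $ma^2\le C_0$. If $S=\sum Y_j$ has identity covariance, then $W_4(S,Z)\le C(d,C_0)\,a$.*

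*Proof.* Take $Z$ independent of the $Y_j$, and put $U_r=S+\sqrt rZ$ and $V_r=U_r/\sqrt{1+r}$. Then $\|V_{a^2}-S\|_4\le Ca$, and $V_r\to Z$ in $L^4$ as $r\to\infty$. The law of $V_r$ solves the continuity equation with velocity $\mathbb E[\dot V_r\mid V_r]$. Its $W_4$-speed is at most the $L^4$ norm of that velocity [1, Theorem 8.3.1]. Hence

$$W_4(S,Z)\le Ca+\int_{a^2}^\infty(1+r)^{-3/2}\big\|\mathbb E[S-Z/\sqrt r\mid U_r]\big\|_4\,dr.$$

Let $Y_j'$ be independent copies, let $D_j=Y_j'-Y_j$, and put

$$R_j=\tfrac12D_j\Big(e^{\langle D_j,Z\rangle/\sqrt r-|D_j|^2/(2r)}-1\Big).$$

For bounded $\psi$, a Gaussian shift followed by an exchange of $Y_j$ and $Y_j'$ gives

$$\mathbb E[R_j\psi(U_r)]=\tfrac12\mathbb E\big[D_j(\psi(U_r+D_j)-\psi(U_r))\big]=\mathbb E[Y_j\psi(U_r)].$$

So the norm in the integral is at most $\|\sum R_j-Z/\sqrt r\|_4$.

For $r\ge a^2$ we have $\|R_j\|_4\le Ca^2/\sqrt r$. The $R_j$ are independent given $Z$, so $\|\sum(R_j-\mathbb E[R_j\mid Z])\|_4\le Ca/\sqrt r$.

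Now expand the exponential in $\mathbb E[R_j\mid Z]$ in powers of $D_j/\sqrt r$. The first-order terms sum to $Z/\sqrt r$. The second-order terms vanish because $D_j$ is symmetric. The remainders sum to $O(a^2r^{-3/2})$ in $L^4$. The integral is therefore at most $Ca$. ∎

**One unit of time.** Burkholder's and Gronwall's inequalities, applied to (2.1) and (SDE), give for all $q\ge2$ and $S>0$

$$\Big\|\max_{t\eta\le S}|x_t-\varphi_{t\eta}(x_0)|\Big\|_q+\Big\|\sup_{s\le S}|X_s-\varphi_s(x_0)|\Big\|_q\le C_q\,\kappa\,e^{CS}.\tag{3.3}$$

The square root of $\Sigma$ need not be smooth. As in [11], we replace it by the rectangular matrix whose columns are the centered sample fields divided by $\sqrt{|\mathbb I|}$. For (ALT) the two players have separate columns. This preserves the law of $X$, and the new coefficient has five bounded derivatives.

**Lemma 3.3.** *Let $\Psi(x)$ denote either $x_n$ or $X_{n\eta}$, started at $x$. Write $\Psi=M+\sqrt\varepsilon N$ with $M=\mathbb E\Psi$. Uniformly in $x$:*

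1. *$|\nabla M|+|\nabla^2M|+\|\nabla N\|_2+\|\nabla^2N\|_2\le C$;*
2. *$W_4\big(N(x),\mathcal N(0,\Gamma(x))\big)\le C\kappa$;*
3. *the means $M(x)$ of the training and of the SDE differ by at most $C\eta^p$.*

*Proof.* For the training, $\Psi$ depends on at most $2nB\le4/\varepsilon$ independent indices. Let $F$ be a function of these indices, and let $F^{(j)}$ be its value after index $j$ is resampled. Burkholder's inequality for the Doob martingale of $F$ gives

$$\|F-\mathbb EF\|_4^2\le C\sum_j\|F-F^{(j)}\|_4^2.\tag{3.4}$$

Compositions of at most $n$ training steps have bounded derivatives of orders one to three. Resampling one index changes one step, and hence $\Psi$, by $O(\varepsilon)$ in $C^2$. Applying (3.4) to $\nabla\Psi$ and $\nabla^2\Psi$ proves part 1.

For part 2, put

$$S=\sum_{t<n}\eta J_{t\eta}\,\zeta_t(\varphi_{t\eta}(x)),\qquad D=\max_{t\le n}|x_t-\varphi_{t\eta}(x)|.$$

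Resampling an index at step $t$ changes $\eta\zeta_t$ by $\varepsilon\delta$, where $\delta$ is a bounded Lipschitz field, and changes $\eta^2e_t$ by $O(\varepsilon\eta)$. The Jacobian of the remaining steps is $J_{t\eta}+O(\eta+D)$. Thus $\Psi(x)-S$ changes by $O(\varepsilon(\eta+D))$. By (3.3) and (3.4),

$$\|N(x)-S/\sqrt\varepsilon\|_4\le C\kappa.$$

The vector $S/\sqrt\varepsilon$ is a sum of at most $4/\varepsilon$ independent centered terms of size $O(\sqrt\varepsilon)$. Its covariance is $\Gamma(x)+O(\eta)$. Lemma 3.2 and 3.1.b prove part 2.

For the SDE, the same two inequalities as in (3.3) show that $X_s$, $\nabla X_s$ and $\nabla^2X_s$ differ from their noiseless versions by $O(\sqrt\varepsilon)$ in every $L^q$, for $s\le2$. This gives part 1. Linearizing around the noiseless solution writes $X_{n\eta}$ as a constant, plus $\sqrt\varepsilon$ times a centered Gaussian vector of covariance $\Gamma(x)+O(\eta)$, plus a remainder that is $O(\varepsilon)$ in $L^4$. This gives part 2.

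Part 3 is the moment-matching argument of [17, 6]. For $p=2$, the increments of both processes over one iteration have mean $\eta b_0+\eta^2\bar e+O(\eta^3)$ and second moment $\eta^2(b_0b_0^T+\Sigma/B)+O(\eta^3)$. Their third absolute moments are $O(\eta^3)$. For $p=1$, the only change is that the means differ by $O(\eta^2)$. These estimates are uniform in $B$ because $\varepsilon\le\eta$. The functions $x\mapsto\mathbb E_xX_s$, $s\le2$, have bounded derivatives of orders one to three. Taylor expansion and telescoping give a total error of at most $Cn\eta^{p+1}$. ∎

#### 3.3.2 Blocks of logarithmic length

Fix either process. Let $P(x,\cdot)$ be the law of $\Psi(x)$, and let

$$Q(x,\cdot)=\mathcal N\big(M(x),\varepsilon\Gamma(x)\big).$$

The kernel $P$ may be atomic, so we end each block with one step of $Q$. The triangle inequality bounds the error of a block of $L$ steps by $CL\kappa$. The next lemma removes the factor $L$.

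**Lemma 3.4.** *There is $c_0>0$ such that, for all $x$ and $1\le L\le c_0\log(1/\kappa)$,*

$$H_2\big(P^{L-1}Q(x,\cdot),\,Q^L(x,\cdot)\big)\le C\kappa.$$

*Proof.* Call the two laws $\mu$ and $\nu$.

*Step 1: a crude bound in a stronger distance.* By (3.2),

$$H_q\big(Q(y,\cdot),Q(y',\cdot)\big)\le C|y-y'|/\sqrt\varepsilon.\tag{3.5}$$

Lemma 3.3(2) and convexity give $H_4(PQ(y,\cdot),Q^2(y,\cdot))\le C\kappa$. Replacing the factors $P$ by $Q$ one at a time, starting from the last, we obtain

$$H_4(\mu,\nu)\le CL\kappa.\tag{3.6}$$

*Step 2: linearization.* Let $o_0=x$ and $o_m=M(o_{m-1})$. At step $m$ use the coordinate $v=(y-o_m)/\sqrt\varepsilon$. Put $\sigma=\Gamma^{1/2}$, $\sigma_m=\sigma(o_{m-1})$ and $D_m=\nabla M(o_{m-1})$. In these coordinates the mean map $M_m$ has bounded first and second derivatives, and

$$|M_m(v)-D_mv|\le C\sqrt\varepsilon\,|v|^2.$$

Let $V_m$ be the $P$-chain in these coordinates. Define a linear Gaussian chain by

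$$G_0=0,\qquad G_m=D_mG_{m-1}+\sigma_mZ_m.$$

Both chains have fourth moments at most $e^{CL}$ for $m\le L$. Coupling their steps by Lemma 3.3(2) and using induction gives

$$W_1\big(M_m(V_{m-1}),D_mG_{m-1}\big)\le\kappa e^{CL}.\tag{3.7}$$

Fix a measurable $\psi$ with $|\psi|\le1$. Let $u_m(v)$ be the expectation of $\psi$ at step $L$ for the $Q$-chain started from $v$ at step $m$. Let $\bar u_m(v)$ be the same quantity for the linear chain. For $m<L$, both functions have first and second derivatives bounded by $C$, as one sees by differentiating the Gaussian density of the next step.

Telescoping and (3.2) give

$$|u_m(v)-\bar u_m(v)|\le\kappa e^{CL}(1+|v|^2).\tag{3.8}$$

A difference quotient with step $\sqrt\kappa$ then yields

$$|\nabla u_m(v)-\nabla\bar u_m(v)|\le\sqrt\kappa\,e^{CL}(1+|v|^2).\tag{3.9}$$

For $g$ with first and second derivatives bounded by $C$, put

$$\mathcal E_y(g)=\mathbb Eg(N(y))-\mathbb Eg(\sigma(y)Z).$$

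By Lemma 3.3, $|\mathcal E_y(g)|\le C\kappa$ and $|\nabla_y^2\mathcal E_y(g)|\le C$. The same difference quotient gives

$$|\nabla_y\mathcal E_y(g)|\le C\sqrt\kappa.\tag{3.10}$$

Choose independent pairs $(Z_m,\rho_m)$ such that $\sigma_m(Z_m+\rho_m)$ has the law of $N(o_{m-1})$ and $\|\rho_m\|_4\le C\kappa$. Since $N$ is centered, $\mathbb E\rho_m=0$. Taylor's formula gives

$$\mathcal E_{o_{m-1}}(g)=\mathbb E\langle\sigma_m\rho_m,\nabla g(\sigma_mZ_m)\rangle+O(\kappa^2).\tag{3.11}$$

The identity $P^{L-1}Q-Q^L=\sum_{m=1}^{L-1}P^{m-1}(P-Q)Q^{L-m}$ reads

$$(\mu-\nu)(\psi)=\sum_{m=1}^{L-1}\mathbb E\Big[\mathcal E_{o_{m-1}+\sqrt\varepsilon V_{m-1}}\big(u_m(M_m(V_{m-1})+\cdot)\big)\Big].$$

In each term, move the base point to $o_{m-1}$ by (3.10), and apply (3.11). The resulting main term is a $C\kappa$-Lipschitz function of $M_m(V_{m-1})$, so (3.7) lets us replace this argument by $D_mG_{m-1}$. Finally replace $\nabla u_m$ by $\nabla\bar u_m$, using (3.9). Each replacement costs at most $\kappa^{3/2}e^{CL}$. With $\psi_m(z)=\mathbb E[\psi(G_L)\mid Z_m=z]$, we get

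$$(\mu-\nu)(\psi)=\sum_{m=1}^{L-1}\mathbb E\langle\rho_m,\nabla\psi_m(Z_m)\rangle+O(\kappa^{3/2}e^{CL}).\tag{3.12}$$

*Step 3: the main term does not grow with $L$.* The reason is that the endpoint has only $d$ coordinates, so it cannot depend strongly on many of the $Z_m$.

Let $S$ be the covariance of $G_L$, and put $A_m=S^{-1/2}D_L\cdots D_{m+1}\sigma_m$. Then

$$S^{-1/2}G_L=\sum_{m=1}^LA_mZ_m,\qquad\sum_{m=1}^LA_mA_m^T=I,\qquad\sum_{m=1}^L|A_m|^2=d.$$

For $m<L$ we have $A_m=A_{m+1}\sigma_{m+1}^{-1}D_{m+1}\sigma_m$. Hence

$$A_mA_m^T\preceq CA_{m+1}A_{m+1}^T\preceq C(I-A_mA_m^T),$$

and $R_m:=I-A_mA_m^T\succeq cI$.

Write $\tilde\psi(w)=\psi(S^{1/2}w)$, so that $\psi_m(z)=\mathbb E\tilde\psi(A_mz+R_m^{1/2}Z)$. Differentiating the Gaussian density gives

$$\nabla^2\psi_m(z)=A_m^TR_m^{-1/2}\,\mathbb E\big[(ZZ^T-I)\,\tilde\psi(A_mz+R_m^{1/2}Z)\big]\,R_m^{-1/2}A_m.$$

By Cauchy–Schwarz, $\|\nabla^2\psi_m(Z_m)\|_2\le C|A_m|^2\|\psi(G_L)\|_2$. Since $\mathbb E\rho_m=0$, the Gaussian Poincaré inequality gives

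$$\big|\mathbb E\langle\rho_m,\nabla\psi_m(Z_m)\rangle\big|\le\|\rho_m\|_2\,\|\nabla^2\psi_m(Z_m)\|_2\le C\kappa|A_m|^2\|\psi(G_L)\|_2.$$

The sum in (3.12) is thus at most $Cd\,\kappa\|\psi(G_L)\|_2$ in absolute value. Applying (3.8) to $\psi^2$, with $m=0$ and $v=0$, gives $\|\psi(G_L)\|_2^2\le\nu(\psi^2)+\kappa e^{CL}$. By homogeneity, every bounded $\psi$ satisfies

$$|(\mu-\nu)(\psi)|\le C\kappa\sqrt{\nu(\psi^2)}+\kappa^{3/2}e^{CL}\sup|\psi|.\tag{3.13}$$

*Step 4: truncation.* In terms of densities, let

$$h=\frac{\mu-\nu}{\mu+\nu},\qquad\Delta=\int h^2\,d(\mu+\nu).$$

Then $H_2^2(\mu,\nu)\le\Delta$. By (3.6),

$$\int h^4\,d(\mu+\nu)\le4^4H_4^4(\mu,\nu)\le CL^4\kappa^4.$$

Use (3.13) with $\psi=h\mathbf 1_{\{|h|\le\kappa^{3/4}\}}$, and use the last bound on the set $\{|h|>\kappa^{3/4}\}$. This gives

$$\Delta\le C\kappa\sqrt\Delta+\kappa^{9/4}e^{CL}+CL^4\kappa^{5/2}.$$

For small $c_0$ the last two terms are $O(\kappa^2)$. Hence $\Delta\le C\kappa^2$. ∎

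#### 3.3.3 Remaining proof

We may assume $\eta^{2p}\beta\le1$, since (3.1) is trivial otherwise. Take $L=\lfloor c_0\log(1/\kappa)\rfloor$, so that $L\asymp\log\beta$. Cover $[0,T]$ by $K\le1+T/L$ blocks of $Ln$ iterations, and let $a_k=x_{kLn}$ be the block endpoints.

Put $Y_0=x_0$. Given $y=x_{(kL-1)n}$, use extra randomness to draw $Y_k\sim Q(y,\cdot)$, optimally coupled with $a_k\sim P(y,\cdot)$. Then

$$\|Y_k-a_k\|_4\le C\sqrt\varepsilon\,\kappa.\tag{3.14}$$

Given everything up to the end of block $k-1$, the law of $Y_k$ is $P^{L-1}Q(a_{k-1},\cdot)$. By Lemma 3.4 and (3.5), its $H_2$ distance from $Q^L(Y_{k-1},\cdot)$ is at most

$$C\kappa+C|a_{k-1}-Y_{k-1}|/\sqrt\varepsilon.$$

By Lemma 3.1, the law of $(Y_k)$ is within $C\kappa\sqrt K$ of that of the $Q^L$-chain in total variation.

The same construction for the SDE gives $\tilde a_k$, $\tilde Y_k$ and $\tilde Q$. By Lemma 3.3(3) and (3.2), $H_2^2(Q(y,\cdot),\tilde Q(y,\cdot))\le C\eta^{2p}/\varepsilon$. Apply Lemma 3.1 to these two chains over $KL$ steps. Altogether, the laws of $(Y_k)$ and $(\tilde Y_k)$ differ in total variation by at most $C\sqrt\delta$, where

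$$\delta=K\kappa^2+KL\eta^{2p}/\varepsilon.$$

Since $\kappa^2\le2\varepsilon+2\eta^2$ and $2\eta^2\le\varepsilon+\eta^4/\varepsilon$, we have $\delta\le C(T+\log\beta)/T_p$.

Couple the two sequences maximally, and then draw each full path from its conditional law given its sequence. Suppose the sequences agree. In the block starting at $a_k$, the gap between the paths is at most

$$F_k+\tilde F_k+e^{CL}|a_k-Y_k|+e^{CL}|\tilde a_k-\tilde Y_k|,$$

where $F_k$ and $\tilde F_k$ are the largest deviations in that block from the flow started at $a_k$ and $\tilde a_k$.

Decrease $c_0$ so that $e^{CL}\le\kappa^{-1/6}$, and note that $\eta^{-1/3}\le C\kappa^{-2/3}$. By (3.3) with $q=12$, (3.14) and Markov's inequality, each of the four terms exceeds $\eta^{1/3}/4$ with probability at most $C\kappa^2$. The total failure probability is at most $C\sqrt\delta+CK\kappa^2$. This is at most $C\sqrt\delta$ when $\delta\le1$, and (3.1) follows. ∎

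### 3.4 Proof of Theorem 3.2

The example is a noisy heteroclinic network, of the kind studied for diffusions by Bakhtin [3]. The iterates travel along a grid of saddles and wait at each one for a time of order $\log\beta$. Skewed noise biases each exit by order $\beta^{-1/2}$, which becomes visible after order $\beta$ exits.

**The game.** Choose smooth functions $a,u$ on $\mathbb R$ that change sign under translation by $3$, such that:

- $a$ is even, $|a|\le1$, and $a=1$ on $[-1,1]$;
- $u$ is odd, $u(y)=y$ on $[-1,1]$, and $u\ge1$ on $[1,2]$.

Put $U_0=\frac12\int_0^3u$, $U(y)=U_0-\int_0^yu$ and $V(y)=\int_0^yau$. Both $U$ and $V$ are even, $U(y+3)=-U(y)$, and $V(y+3)=V(y)$. Define

$$\Phi(\theta,\omega)=a(\theta)U(\omega)+U(\theta)a(\omega)-U_0\,a(\theta)a(\omega)+\tfrac23\big(V(\theta)-V(\omega)\big).$$

The nine sample losses are $\Phi-\xi_i\theta+\xi_j\omega$, where $(\xi_1,\xi_2,\xi_3)=(-\frac16,\frac1{12},\frac1{12})$. The two players thus receive independent additive noises. Each is centered, bounded by $\frac16$, and has negative third moment.

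Since $\Phi$ is even in $\omega$, the second coordinate of (SDE) has a symmetric law. Negating the $\xi_i$ preserves $\Phi$ and $\Sigma$, and negates the training path. It remains to prove the lower bound on $\mathbb E\tanh(\omega_t)$.

Every point of $(3\mathbb Z)^2$ is a saddle of the flow. The unstable coordinate is $\theta$ at the origin, and it alternates between neighboring saddles. Let $y$ and $z$ be the unstable and stable coordinates relative to a saddle, and put $v=u\cdot(1-\frac23a)$. While $|z|\le1$, the scheme (SML) is

$$\begin{aligned}y_{t+1}&=y_t+\eta v(y_t)+\tfrac\eta2a'(y_t)z_t^2+\eta\bar\xi_t,\\ z_{t+1}&=\big(1-\eta(\tfrac23+a(y_t))\big)z_t+\eta\bar\xi'_t,\end{aligned}\tag{3.15}$$

where $\bar\xi_t,\bar\xi_t'$ are independent minibatch averages. For (ALT), one line uses the updated value of the other coordinate. The estimates below are unaffected by this.

We have $v(y)=y/3$ on $[-1,1]$, $v\ge\frac13$ on $[1,2]$, and $v(y)=-\frac53(y-3)$ on $[2,4]$. Write $r=1+\eta/3$ and $\ell=\log(1/\varepsilon)$.

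A *stage* starts with $|y|\le\varepsilon^{2/5}$ and $|z|\le1$, and ends when $|y|\ge2$. Count iterations from its start, and let $t_1$ be the first one with $|y|>1$. Call the stage *regular* if $\ell\le t_1\eta\le13\ell$ and $|z|\le\varepsilon^{2/5}$ from $t_1$ to its end. In a regular stage, $|y|$ increases by at least $\eta/7$ per iteration after $t_1$. When it ends, a new stage starts at the neighboring saddle, with the roles of the coordinates exchanged.

**A stage is regular with conditional probability $1-O(\varepsilon^2)$.** Up to $t_1$, the coordinate $z$ stays in $[-1,1]$ and

$$y_t=r^t\Big(y_0+\sum_{k<t}r^{-k-1}\eta\bar\xi_k\Big).$$

By Hoeffding's maximal inequality, these partial sums stay below $\varepsilon^{2/5}$ in absolute value, except with probability $2\exp(-c\varepsilon^{-1/5})$. In that case $t_1\eta\ge\ell$.

From any starting point, remaining in $[-1,1]$ for $\lceil3\ell/\eta\rceil$ iterations forces the sum into an interval of length at most $\sqrt\varepsilon\,\varepsilon^{2/5}$. Waiting instead for $\lceil3.2\ell/\eta\rceil$ iterations makes this length at most $\varepsilon$, for small $\eta$. The sum has standard deviation of order $\sqrt\varepsilon$, so by the Berry–Esseen theorem the latter event has probability $O(\sqrt\varepsilon)$. Four repetitions give $\mathbb P(t_1\eta>13\ell)=O(\varepsilon^2)$.

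Let $(\bar y,\bar z)$ solve (3.15) without the term $\frac\eta2a'z^2$, with the same noise and initial values. It agrees with $(y,z)$ up to $t_1$, and $\bar y$ is independent of $(\bar\xi'_t)$. Put $t_2=t_1+\lceil8/\eta\rceil$.

Condition on a path $\bar y$ with $\ell\le t_1\eta\le13\ell$. The recursion for $\bar z$ is then linear with deterministic coefficients. Its initial value contributes $O(\varepsilon^{5/3})$ on $[t_1,t_2]$. Hoeffding's maximal inequality gives $|\bar z|\le\frac12\varepsilon^{2/5}$ on this interval, except with probability $O(\varepsilon^2)$. Gronwall's inequality then gives, on the same interval,

$$|y-\bar y|\le C\varepsilon^{4/5},\qquad|z-\bar z|\le C\varepsilon^{6/5}.$$

This proves regularity. Also $|y|$ and $|\bar y|$ lie in $[2,4]$ at iteration $t_2$.

**The next exit is biased.** After $t_2$, we have $z_{t+1}=rz_t+\eta\bar\xi_t'$ until $|z|>1$. Let

$$S'=z_{t_2}+\sum_{k\ge t_2}r^{t_2-k-1}\eta\bar\xi'_k.$$

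Up to and including the exit,

$$|z_t-r^{t-t_2}S'|\le\frac{\eta}{6(r-1)}=\frac12.$$

So $z$ leaves $[-1,1]$ on the side given by the sign of $S'$. On the event considered above,

$$S'=S+O(\varepsilon^{6/5}),\qquad S=\sum_{k\ge0}w_k\,\eta\bar\xi'_k.$$

The weights depend only on $\bar y$. They satisfy $0<w_k\le Ce^{-\eta|k-t_2|/4}$, and $w_k=r^{t_2-k-1}$ for $k\ge t_2$. Given $\bar y$, the variance $s^2$ of $S$ is of order $\varepsilon$, and its standardized third cumulant $\gamma$ is negative and of order $\sqrt\varepsilon$.

Uniformly in $\bar y$ and $h\in\mathbb R$,

$$\mathbb P(S\le sh\mid\bar y)=\mathbb P(Z\le h)+\frac{\gamma(1-h^2)}{6\sqrt{2\pi}}e^{-h^2/2}+o(\sqrt\varepsilon).\tag{3.16}$$

To prove this, apply Esseen's smoothing inequality [8, Chapter XVI] with cutoff $R/\sqrt\varepsilon$. The smoothing error is $O(\sqrt\varepsilon/R)$. For a small fixed $c$, frequencies below $c/\sqrt\varepsilon$ contribute $O(\varepsilon)$, by the fourth-order expansion of the logarithm of the characteristic function.

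For the remaining frequencies, consider the $\lfloor1/\eta\rfloor$ weights following $t_2$. The arguments of the corresponding single-sample characteristic functions form a geometric progression of ratio $1/r$ inside a compact subset of $\mathbb R\setminus\{0\}$. A positive fraction of them stay a fixed distance from $8\pi\mathbb Z$, the set where that characteristic function has modulus one. The product of the moduli is therefore at most $e^{-c(R)/\varepsilon}$. Letting $\eta\to0$ and then $R\to\infty$ proves (3.16).

Take $h=C\varepsilon^{6/5}/s=o(\sqrt\varepsilon)$ in (3.16). Given the past at the start of a stage, the exit in the following stage is positive with probability at least $\frac12+c\sqrt\varepsilon$.

**Accumulation of the bias.** Group the stages in pairs, so that $\omega$ moves to a neighboring grid line once in each pair. Let $\chi_j=1$ if both stages of pair $j$ are regular and $\omega$ moves up, and $\chi_j=-1$ otherwise. After a pair with an irregular stage, set all later $\chi_j=1$. Each $\chi_j$ has conditional mean at least $c\sqrt\varepsilon$.

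With probability $1-O(A\varepsilon)$, all stages begun before time $A\beta\log\beta$ are regular. The number $m$ of pairs completed by then lies between $cA\beta$ and $CA\beta$, and $|\omega_t-3\sum_{j\le m}\chi_j|\le3$. By Doob's inequality, with probability at least $0.9$ the martingale part of this sum stays below $C\sqrt{A\beta}$ in absolute value. Hence

$$\omega_t\ge(cA-C\sqrt A)\sqrt\beta-3$$

with probability at least $0.9-o(1)$. Choosing $A$ large completes the proof. ∎

## 4 The long-run behavior of training and the invariant measure of the SDE

### 4.1 Long-run behavior

In this section $f$ is any $1$-Lipschitz function with $|f|\le1$.

**Theorem 4.1.** *Assume 3.1.a, 3.1.b and $\eta\le\eta_0$, and let $\mu^*$ be an invariant measure of (SDE). Suppose that a set $\mathcal K$ and numbers $S,\alpha>0$ satisfy*

$$|\mathbb E_xf(X_s)-\mu^*(f)|\le\alpha\qquad\text{for all }x\in\mathcal K,\ s\ge S.$$

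*Put $\delta=\alpha+\eta^{1/3}+\sqrt{(S+\log\beta)/T_p}$. If $x_0\in\mathcal K$ and $\mathbb P(x_t\notin\mathcal K)\le\alpha$ for all $t$, then*

$$\sup_{t\ge0}|\mathbb Ef(x_t)-\mathbb Ef(X_{t\eta})|\le C\delta.$$

*Every stationary law $\pi$ of the training with $\pi(\mathcal K^c)\le\alpha$ satisfies $|\pi(f)-\mu^*(f)|\le C\delta$.*

*Proof.* Let $m=\lceil S/\eta\rceil$. For $t\le m$, use Theorem 3.1. For $t>m$, condition on $x_{t-m}$ and apply Theorem 3.1 to the last $m$ iterations. This gives $|\mathbb Ef(x_t)-\mu^*(f)|\le C\delta$, while $|\mathbb Ef(X_{t\eta})-\mu^*(f)|\le\alpha$. The same conditioning applies when $x_0\sim\pi$. ∎

In the following two classes the flow need not contract, and mixing can take a time of order $\beta$. The logarithm in $T_2$ is what allows Theorem 4.1 to apply.

**Theorem 4.2.** *Fix $B$ and take $p=2$. Assume 3.1.a, $\Sigma\succeq\lambda I$, and one of the following.*

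- *4.2.a (conservative games): the sample gradients are periodic, both processes are viewed on the torus, and $\operatorname{div}b_0=0$.*
- *4.2.b (confined convex-concave games): there are $r,R>0$ such that $\langle x,b_0(x)\rangle\le-r|x|$ for $|x|\ge R$, the loss $\Phi$ is convex-concave on $\{|x|\le R+2\}$, and $|x_0|\le R$.*

*Then for small $\eta$, (SDE) has a unique invariant measure $\mu^*$, and every stationary law $\pi$ of the training satisfies*

$$\sup_{t\ge0}|\mathbb Ef(x_t)-\mathbb Ef(X_{t\eta})|+|\pi(f)-\mu^*(f)|\le C\big(\log(1/\eta)\big)^{-1/3}.$$

*Proof.* It suffices to verify the hypotheses of Theorem 4.1 with $S=\beta(\log\beta)^{1/3}$ and $\alpha=C(\log\beta)^{-1/3}$. Constants may now depend on $B$, $r$, $R$ and the torus.

*Case 4.2.a.* We use Nash's method [19]. Normalize the volume of the torus to one. In the time variable $\tau=\varepsilon s$, the density of $X$ satisfies

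$$\partial_\tau\rho=-\varepsilon^{-1}b_0\cdot\nabla\rho+\operatorname{div}\big(\tfrac12\Sigma\nabla\rho-\rho w\big),\qquad w=Bb_1-\tfrac12\operatorname{div}\Sigma.$$

The field $w$ is bounded. Since $\operatorname{div}b_0=0$, the first term contributes to neither of the following estimates:

$$\frac d{d\tau}\int\rho^2\le-c\int|\nabla\rho|^2+C\int\rho^2,\qquad\frac d{d\tau}\int\log\rho\ge c\int|\nabla\log\rho|^2-C.$$

Nash's inequality for a probability density on the torus is $(\int\rho^2)^{1+2/d}\le C\int(|\nabla\rho|^2+\rho^2)$. With the first estimate, it gives $\int\rho^2\le C$ for $\tau\ge1$. The set $\{\rho\ge\frac12\}$ then has volume at least $c$.

Let $G=\int\log\rho\le0$. The second estimate and Poincaré's inequality give $G'\ge cG^2-C$ for $\tau\ge1$. Hence $G(2)\ge-C$, for any starting point. Since $\int(\log\rho)_+\le1$, the density at $\tau=2$ is at least $c$ on a set of volume $3/4$.

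Any two such densities share mass at least $c/2$. Thus total variation distance contracts by a fixed factor in each time interval of length $\beta$. This gives a unique $\mu^*$ and the required bound, with $\mathcal K$ the whole torus.

*Case 4.2.b.* Let $V=e^{\gamma h/\eta}$, where $h$ is smooth, $h(x)=|x|$ for $|x|\ge R$, and $h\le R$ elsewhere. When $|x_t|\ge R$, the increment of $h$ is $O(\eta)$ and has mean at most $-r\eta/2$. For small fixed $\gamma>0$ this gives

$$\mathbb E[V(x_{t+1})\mid x_t]\le e^{-c}V(x_t)+Ce^{\gamma R/\eta}.$$

Since $\varepsilon\le\eta$, the generator $\mathcal A$ of (SDE) similarly satisfies $\eta\mathcal AV\le-cV+Ce^{\gamma R/\eta}$.

Invariant measures therefore exist, and $\mu^*$ is unique by ellipticity. Let $\mathcal K=\{|x|\le R+1\}$. The laws of all $x_t$, as well as $\pi$ and $\mu^*$, give mass $O(e^{-c/\eta})$ to $\mathcal K^c$. By optional stopping, the SDE started in $\mathcal K$ leaves $\{|x|\le R+2\}$ before time $S$ with probability $O(e^{-c/\eta})$.

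Following [20], write $\Sigma=\frac\lambda2I+\sigma_0^2$ with $\sigma_0$ Lipschitz. Couple two solutions by reflection in the first part of the noise and synchronously in the second. Convex-concavity gives $\langle x-y,b_0(x)-b_0(y)\rangle\le0$ in the ball of radius $R+2$. In that ball, the distance $D$ between the solutions has drift at most $C\varepsilon$ and quadratic variation rate at least $2\lambda\varepsilon$.

For a large constant $A$, the process $1-e^{-AD}$ thus has drift at most $-c\varepsilon$. The expected time until the solutions meet or one leaves the ball is at most $C\beta$. Start one solution in $\mathcal K$ and the other from $\mu^*$. They fail to meet by time $S$ with probability at most $C\beta/S+Ce^{-c/\eta}$, as required. ∎

**Remark 4.1.** The correction $\eta b_1$ cannot be dropped. Take $\Phi=\sin\theta\sin\omega$, with independent additive noises of variance $\varsigma^2$. This game is conservative, and the invariant measure of the first-order SDE is uniform.

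The function $g=\cos^2\theta\cos^2\omega$ satisfies $b_0\cdot\nabla g=0$. Expanding the stationarity identity of (SML) to order $\eta^2$ shows that every limit $\pi$ of its stationary laws, as $\eta\to0$, obeys

$$\frac{\varsigma^2}B\int\Delta g\,d\pi=2\int g\,(\sin^2\theta+\sin^2\omega)\,d\pi.$$

For the uniform law the left side is zero and the right side is positive. So the first-order SDE has a long-run error of order one.

### 4.2 Discussions

**Local assumptions suffice.** Suppose only that the sample gradients are $C^5$. Let $\mathcal K$ be compact, and assume $\Gamma(x)$ is nonsingular whenever $\varphi_s(x)\in\mathcal K$ for all $s\in[0,1]$. Let $\mathcal K'$ be a compact subset of the interior of $\mathcal K$. Then (3.1) holds for $x_0\in\mathcal K'$, with the maximum taken up to the exit time of $X$ from $\mathcal K'$ and with constants depending on the game and these sets.

To see this, multiply the sample gradients by a compactly supported cutoff equal to one near $\mathcal K$. Add $\chi(x)$ times an independent vector of random signs, where $\chi$ is smooth, vanishes exactly on $\mathcal K$, and is constant far away. Each unit flow segment either lies in $\mathcal K$ or meets a point with elliptic noise. The modified Gramian is thus positive definite everywhere, and uniformly so by compactness. Apply Theorem 3.1 to the modified processes. While $X$ is in $\mathcal K'$ and the gap is at most $\eta^{1/3}$, both coincide with the original processes.

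**Degenerate noise in GANs.** Long-run results in [6] assume that $\Sigma$ is uniformly elliptic. This fails wherever the discriminator is constant, since there $\Sigma_\theta=0$. For (ALT), however, $\Gamma(x)$ is nonsingular as soon as

$$\Sigma_\omega\succ0\qquad\text{and}\qquad\Sigma_\theta+(\nabla_\omega g_\theta)(\nabla_\omega g_\theta)^T\succ0\qquad\text{at }x.\tag{4.1}$$

Indeed, suppose $v^T\Gamma(x)v=0$. Then $v(s)=J_s^Tv$ satisfies $\Sigma v(s)=0$ and $\dot v=-(\nabla b_0)^Tv$ along the flow. For small $s$, the first equation gives $v_\omega(s)=0$ and $\Sigma_\theta v_\theta(s)=0$. The second then gives $(\nabla_\omega g_\theta)^Tv_\theta(s)=0$. By (4.1), $v=0$.

For example, take a Wasserstein GAN with critic $\langle\omega,F(\cdot)\rangle$. Condition (4.1) holds if the features $F$ have nonsingular covariance on the real data and the map from $\theta$ to the mean generated features is an immersion. The discriminator's noise then reaches the generator through the interaction of the players.

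**Limits of the results.** The constants depend on the dimension. Exact continuous symmetries of a network can make $\Gamma$ singular, and that case is not covered. Theorem 3.2 establishes the sharpness of the term $1/(\beta\log\beta)$ in $T_2^{-1}$. We do not claim sharpness of the term $\eta^4\beta$, which dominates for very large batches. Finally, Theorem 4.1 says nothing about the relative weights of several attractors when transitions between them take exponentially long.
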